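# SUFFICIENCY OF FIRST ORDER CONDITIONS FOR CONTROL PROBLEMS GOVERNED BY VARIATIONAL INEQUALITIES: A CLASSIFICATION OF AUTONOMOUS GRADIENT INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the scalar variational inequality $-\operatorname{div}\partial J(\nabla y)+\beta(y)\ni u$. The integrand $J$ is strongly convex and finite near the origin, but it may be nonsmooth and take infinite values. We fix a state cost, linear or of tracking type, and ask whether first order conditions imply global optimality for every convex control cost. Under Dirichlet conditions, a positive answer for one nonconstant state cost forces $J$ to be quadratic; if that cost is linear, it also forces $\beta$ to be concave or convex. For linear $\beta$, general homogeneous boundary conditions and dimension $n\ge2$, exactly one further family occurs, once costs that are affine in the control are discarded. In suitable coordinates and up to a linear term, it is $J(\xi)=\Phi(\xi_1)+\frac12|\xi'|^2$ with $\partial\Phi$ concave. For this family we prove sufficiency on cylinders with mixed boundary conditions, for convex state costs whose gradient is nonnegative and nondecreasing along the axis.

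*Mathematics Subject Classification:* 49J40, 49K20, 49J52

*Key words:* variational inequality, sufficient optimality condition, weak pseudo-convexity, hidden convexity, gradient constraint

Ndoutoume [14] showed that first order conditions for the control of a variational inequality become sufficient under two hypotheses: a symmetry condition on the proto-derivative of the governing subgradient operator, and weak pseudo-convexity of that operator relative to the adjoint state. Apart from convexity, nothing is asked of the control cost. The applications in [14] are semilinear, and it is natural to ask which variational inequalities admit a result of this kind at all.

The positive answers known to us in several space variables come from pointwise convexity or concavity of the solution map. This holds for obstacle problems (cf. Mignot [12], Christof and Wachsmuth [8]) and for semilinear equations with convex nonlinearity (cf. Buchheim, Kuhlmann and Meyer [5]). The criteria of Ahmad Ali, Deckelnick and Hinze [1, 2] are of another kind, since they compare the adjoint state with the weight of the control cost. On the negative side, if the solution map is not affine, then *some* target gives a nonconvex problem (Pighin [15]), and *some* pair of targets gives several solutions (Christof and Hafemeyer [7]). These two results apply to the obstacle problem as well, so they do not separate the equations which have a class of good costs from those which have none.

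We make this separation for the energies $\int J(\nabla y)+k(y)$, with $J$ strongly convex and finite near the origin. Sufficiency is assumed for a single linear or tracking state cost. No ordering of the states is prescribed and no smoothness is required. Under Dirichlet conditions, only semilinear equations survive (Theorem 3.1). For quadratic $k$, other homogeneous boundary conditions and $n\ge2$, the nonlinearity can act on only one directional derivative, unless the cost is affine in the control (Theorem 3.2). This exceptional family does have a hidden convexity on cylinders with mixed boundary conditions (Theorem 3.3), which yields sufficient conditions for the gradient constraint $\partial_1y\ge0$.

Sections 1 and 2 concern the integrand alone, and Section 3 the control problem. Throughout, $J:\mathbb R^n\to\,]-\infty,+\infty]$ is lower semicontinuous and finite near $0$, and $J-\frac\kappa2|\cdot|^2$ is convex for some $\kappa>0$. Its effective domain is $D$. We call $J$ *quadratic* if it is a polynomial of degree two on all of $\mathbb R^n$.

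## 1. Symmetry condition for a convex integrand.

Let $\mathcal A$ be the set of $\xi\in\operatorname{int}D$ at which $J$ is differentiable and, for some symmetric matrix $H(\xi)$,

$$\partial J(\eta)\subset\nabla J(\xi)+H(\xi)(\eta-\xi)+o(|\eta-\xi|)\quad\text{as }\eta\to\xi. \tag{1.1}$$

At such a point the proto-derivative of $\partial J$ is $H(\xi)\ge\kappa I$, and the symmetry condition of [14] holds. By the theorems of Alexandrov and Mignot, $\mathcal A$ has full measure in $\operatorname{int}D$ (cf. Rockafellar and Wets [16], Theorems 13.2 and 13.51).

**Lemma 1.1.** *Let $e,m\in\mathbb R^n$ and $\lambda\in\mathbb R$. If $e\cdot\sigma\le m\cdot\eta+\lambda$ for all $(\eta,\sigma)\in\operatorname{graph}\partial J$, then*

$$J(\eta+te)\le J(\eta)+t(m\cdot\eta+\lambda)+\tfrac{t^2}2\,m\cdot e\qquad(\eta\in\mathbb R^n,\ t\ge0).$$

*Proof.* The conjugate $J^*$ is finite and of class $C^1$, and $m\cdot\nabla J^*(\sigma)\ge e\cdot\sigma-\lambda$ for all $\sigma$. Integration gives
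$$J^*(\sigma+tm)\ge J^*(\sigma)+t(e\cdot\sigma-\lambda)+\tfrac{t^2}2m\cdot e.$$
Insert this in $J(\eta+te)=\sup_\sigma\{(\sigma+tm)\cdot(\eta+te)-J^*(\sigma+tm)\}$. □

Let $L$ be the subspace of those $e$ for which $e\cdot\sigma$ is an affine function of $\eta$ on $\operatorname{graph}\partial J$. Write this function as $\Lambda e\cdot\eta+\lambda(e)$. The maps $\Lambda$ and $\lambda$ are linear on $L$, and $\Lambda e=H(\xi)e$ for every $\xi\in\mathcal A$. Lemma 1.1, applied to $\pm e$, gives

$$J(\eta+e)=J(\eta)+\Lambda e\cdot\eta+\lambda(e)+\tfrac12\Lambda e\cdot e\qquad(\eta\in\mathbb R^n,\ e\in L). \tag{1.2}$$

In particular, $L=\mathbb R^n$ if and only if $J$ is quadratic. Gradient constraints require a one-sided version of (1.1).

**Definition 1.1.** *A point $\eta\in D\cap\partial D$ is an edge point if there are $a\in\partial J(\eta)$, an outer normal $N\ne0$ to $D$ at $\eta$, and a symmetric matrix $H(\eta)\ge\kappa I$ such that, as $t\downarrow0$,*

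$$\eta+td\in\operatorname{int}D\quad\text{and}\quad\partial J(\eta+td)\subset a+tH(\eta)d+o(t),$$

*uniformly for $d$ in compact subsets of $\{N\cdot d<0\}$.*

We fix such data at each edge point, and put $N=0$ at points of $\mathcal A$.

**Lemma 1.2.** *Let $e\ne0$. Suppose that $D+te\subset D$ for $t\ge0$ and that $e\cdot\nabla J$ is affine on $\mathcal A$. Then either $e\in L$, or there is an edge point with $N\cdot e\neq0$.*

*Proof.* Write $e\cdot\nabla J(\eta)=m\cdot\eta+\lambda$. Then $m\cdot e>0$ by (1.1). Decompose $\eta=\eta'+te$ with $\eta'\in m^\perp$, and let $U$ be the resulting projection of $\operatorname{int}D$ on $m^\perp$. Since $J$ is locally Lipschitz on $\operatorname{int}D$, it coincides there with

$$\tilde J(\eta'+te)=J_0(\eta')+\lambda t+\tfrac{t^2}2m\cdot e,$$

where $J_0$ is finite and convex on $U$. On $\partial D$, the values of $J$ are its limits along segments issuing from the interior. Hence $e\in L$ if $\operatorname{int}D=U+\mathbb Re$.

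Otherwise $\operatorname{int}D=\{\eta'+te:\eta'\in U,\ t>\gamma(\eta')\}$ with $\gamma$ finite and convex. Choose $\eta_0'$ at which $\gamma$ is differentiable and $J_0$ has an expansion (1.1), and put $\eta_0=\eta_0'+\gamma(\eta_0')e$. This is an edge point: take for $a$ and $H(\eta_0)$ the gradient and Hessian of $\tilde J$, and for $N$ the gradient of $\eta'+te\mapsto\gamma(\eta')-t$. Then $N\cdot e=-1$. □

## 2. Directions of weak pseudo-convexity.

For $\xi\in\mathcal A$, consider the closed convex cone

$$C(\xi)=\{e:\ e\cdot[\sigma-\nabla J(\xi)-H(\xi)(\eta-\xi)]\le0\ \text{ for all }(\eta,\sigma)\in\operatorname{graph}\partial J\}.$$

In the terminology of [14], Definition 2.2, $e\in C(\xi)$ means that $\partial J$ is weakly pseudo-convex at $(\xi,\nabla J(\xi))$ relatively to $-e$. By Section 1,

$$e\in C(\xi)\ \Rightarrow\ D+te\subset D\ \ (t\ge0),\qquad C(\xi)=\mathbb R^n\ \Rightarrow\ J\text{ is quadratic}. \tag{2.1}$$

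A maximal monotone graph $\gamma$ in $\mathbb R\times\mathbb R$ will be called *concave* if its domain is unbounded above and $\gamma$ is a concave function in the interior of that domain. It is *convex* if $s\mapsto-\gamma(-s)$ is concave. The graph of the obstacle problem, that is, the normal cone mapping of $[0,+\infty[$, is concave.

By a *tangent* we mean the tangent line at an interior point of differentiability. We use three facts about graphs whose domain is not a point.

**(G1)** *If every tangent lies above the graph, the graph is concave.* Indeed, by maximality a graph lying below a line has a domain unbounded above. In the interior, $\gamma$ equals the infimum of its tangents almost everywhere, hence everywhere by monotonicity.

**(G2)** *A tangent above the graph and a tangent below it are parallel.* Indeed, the domain is then $\mathbb R$.

**(G3)** *The Yosida approximations of a concave graph are concave.* Indeed, its resolvents are convex functions.

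**Definition 2.1.** *The integrand $J$ is of ridge type if there are a basis $b_1,\dots,b_n$ of $\mathbb R^n$, numbers $t_i$, and a lower semicontinuous strongly convex function $\Phi$ with $\partial\Phi$ concave, such that*

$$J(\xi)=\Phi(b_1\cdot\xi)+\tfrac12\sum_{i\ge2}(b_i\cdot\xi-t_i)^2. \tag{2.2}$$

Let $\nu_0,\dots,\nu_n\in\mathbb R^n$ have $0$ in the interior of their convex hull. The associated *pyramid* is

$$\zeta(x)=\max\{0,\min_i(1+\nu_i\cdot x)\}.$$

Its support is a simplex $T$, divided into simplices $T_0,\dots,T_n$ with $\nabla\zeta=\nu_i$ on $T_i$. Each $T_i$ has an outer face in $\partial T$ with normal $\nu_i$, and shares with $T_l$ a face with normal $\nu_i-\nu_l$. Moreover,

$$\sum_i|T_i|\,\nu_i=\int\nabla\zeta=0. \tag{2.3}$$

An *inclusion at* $\xi\in\mathcal A$ is a pyramid with $\nu_i=\eta_i-\xi$, where $\eta_1,\dots,\eta_n\in\mathcal A$ and $\eta_0$ is a point of $\mathcal A$ or an edge point. Let $N$ be the vector attached to $\eta_0$. Put $\mathsf H=H(\eta_i)$ on $T_i$ and $\mathsf H=H(\xi)$ outside $T$.

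Let $\mathcal G$ be the space of curl-free fields in $L^2(\mathbb R^n)^n$, and let $\mathcal G_0=\{G\in\mathcal G:N\cdot G=0\text{ on }T_0\}$. For $e\in\mathbb R^n$, the Lax–Milgram lemma gives a unique field $P=\nabla\pi$ such that

$$P-e\in\mathcal G,\qquad N\cdot P=0\text{ on }T_0,\qquad\int_{\mathbb R^n}(\mathsf HP-H(\xi)e)\cdot G=0\quad(G\in\mathcal G_0). \tag{2.4}$$

It depends linearly on $e$. It satisfies $\operatorname{div}(\mathsf H\nabla\pi)=0$ outside $T_0$, and everywhere if $\eta_0\in\mathcal A$.

**Definition 2.2.** *A family of closed convex cones $K(\xi)\subset C(\xi)$, $\xi\in\mathcal A$, is stable if the following holds for every $\xi$, every inclusion at $\xi$ and every $e\in K(\xi)$: the solution of (2.4) lies in $K(\xi)$ a.e. outside $T$, and in $K(\eta_i)$ a.e. on $T_i$ whenever $\eta_i\in\mathcal A$.*

**Theorem 2.1.** *Let $n\ge2$. If there is a stable family with $K(\xi)\not\subset L$ for some $\xi$, then $J$ is of ridge type.*

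*Proof.* We shall use the following continuation principle. If two solutions of $\operatorname{div}(\mathsf H\nabla\pi)=0$ near an interior point of a face agree on one side, they agree on the other. Indeed, their difference solves an elliptic equation with constant coefficients in a full neighbourhood, so it is analytic.

*Step 1: if $e\in\partial K(\xi)$, then $P=e$ outside $T$, for every inclusion at $\xi$.*

Choose $d\ne0$ with $d\cdot e=0$ and $d\cdot e'\ge0$ for all $e'\in K(\xi)$. After a linear change of variables, $\pi-e\cdot x$ is harmonic outside $T$. Its gradient is square integrable, so expansion in spherical harmonics gives $P-e=O(|x|^{1-n})$.

By stability, $d\cdot P$ is therefore a nonnegative harmonic function of size $O(|x|^{1-n})$ outside $T$. Its means over large spheres have the form $c_1+c_2r^{2-n}$, or $c_1+c_2\log r$ if $n=2$. They must vanish, so $d\cdot P=0$ outside a ball.

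Since $P$ is a gradient, it is then constant along the lines of direction $d$ which miss that ball. As $P-e\in L^2$, we get $P=e$ on an open set, and then on $\mathbb R^n\setminus T$ by analyticity.

*Step 2: $\partial K(\xi)\subset L$ for every $\xi\in\mathcal A$.*

Let $0\ne e\in\partial K(\xi)$, and normalize $\pi=e\cdot x$ outside $T$. For $\eta\in\mathcal A\setminus\{\xi\}$, define a number $s(\eta)$ and a vector $\tau(\eta)$ by

$$\tau(\eta)=H(\eta)\big(e+s(\eta)(\eta-\xi)\big),\qquad(\eta-\xi)\cdot\tau(\eta)=(\eta-\xi)\cdot H(\xi)e. \tag{2.5}$$

If $\eta_i\in\mathcal A$, the function $e\cdot x+s(\eta_i)\zeta$ solves the equation across the outer face of $T_i$. By continuation it equals $\pi$ on $T_i$.

Any $\eta,\eta'\in\mathcal A$ with $\eta-\xi$ and $\eta'-\xi$ linearly independent occur in a common inclusion without edge point, because $\mathcal A$ is dense near $\xi$. Continuity of $\pi$ and of the normal flux across their common face gives

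$$s(\eta)=s(\eta'),\qquad(\eta-\eta')\cdot(\tau(\eta)-\tau(\eta'))=0. \tag{2.6}$$

Thus $s$ is constant.

Suppose $s\ne0$, and put $\eta_*=\xi-e/s$, so that $\tau(\eta)=sH(\eta)(\eta-\eta_*)$. Write $\eta_*=\sum c_l\eta^l$ as an affine combination of finitely many points of $\mathcal A\setminus\{\xi\}$. By (2.6), for almost all $\eta\in\mathcal A$,

$$\kappa|s||\eta-\eta_*|^2\le|\tau(\eta)\cdot(\eta-\eta_*)|=\Big|\sum_lc_l\,\tau(\eta^l)\cdot(\eta-\eta^l)\Big|.$$

The right side grows at most linearly, whereas $\operatorname{int}D$ is unbounded by (2.1). Hence $s=0$.

Stability now gives $e\in K(\eta)\subset C(\eta)$ for every $\eta\in\mathcal A$. Thus both numbers

$$e\cdot[\nabla J(\eta)-\nabla J(\xi)-H(\xi)(\eta-\xi)],\qquad e\cdot[\nabla J(\xi)-\nabla J(\eta)-H(\eta)(\xi-\eta)]$$

are nonpositive. Their sum is zero by (2.5), so $e\cdot\nabla J$ is affine on $\mathcal A$.

If $e\notin L$, Lemma 1.2 supplies an edge point $\eta_0$ with $N\cdot e\ne0$. Complete it to an inclusion at $\xi$. We have shown that $\pi=e\cdot x$ outside $T$ and on $T_1,\dots,T_n$. Consequently $0=\int_{T_0}N\cdot\nabla\pi=|T_0|\,N\cdot e$, a contradiction.

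*Step 3: $J$ has the form (2.2).*

Fix $\xi$ and $e\in K(\xi)\setminus L$. Then $J$ is not quadratic, so $K(\xi)\ne\mathbb R^n$. By Step 2, $K(\xi)\setminus L$ is a nonempty proper subset of $\mathbb R^n\setminus L$ which is relatively open and closed. Therefore $L$ is a hyperplane.

Choose an $H(\xi)$-orthonormal basis $e_1,\dots,e_n$ with $e_2,\dots,e_n\in L$, and let $(b_i)$ be the dual basis. Formula (1.2), with $\eta\in\mathbb Re_1$, gives (2.2) with $\Phi$ lower semicontinuous and strongly convex. Moreover $L=b_1^\perp$, and

$$H(\eta)=\Phi''(b_1\cdot\eta)\,b_1\otimes b_1+\sum_{i\ge2}b_i\otimes b_i.$$

If $C(\eta)$ contains a vector $e'$ with $b_1\cdot e'>0$, the tangent to $\partial\Phi$ at $b_1\cdot\eta$ lies above the graph. If $b_1\cdot e'<0$, it lies below. Changing the sign of $b_1$ if necessary, we assume $b_1\cdot e>0$.

*Step 4: $\partial\Phi$ is concave.*

Let $\eta\in\mathcal A$ with $b_1\cdot\eta\ne b_1\cdot\xi$, and suppose that $K(\eta)\subset L$. Take an inclusion at $\xi$ with $\eta_0=\eta$. By stability, $b_1\cdot\nabla\pi=0$ on $T_0$.

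The outer face of $T_0$ is transversal to $b_1$, so $\pi|_{T_0}$ extends locally across it as a function constant in the direction $b_1$. By the form of $H$, this extension solves the equation on both sides. Continuation gives $b_1\cdot P=0$ near the face, hence everywhere outside $T$. This contradicts $P-e\in L^2$.

Thus every tangent lies on one side of the graph, and the one at $b_1\cdot\xi$ lies above. Suppose that some tangent lies below. By (G2) all tangents are parallel, so $H$ is constant on $\mathcal A$, and $P\equiv e$ for every inclusion without edge point. Stability then gives $e\in C(\eta)$ for all $\eta\in\mathcal A$. So in every case all tangents lie above the graph, and (G1) applies. □

**Remark 2.1.** Pyramids are a standard device for functionals of the gradient (cf. Cellina [6]), and small inclusions are the usual variations in the control of coefficients (cf. Lurie [10]). Continuation across the faces of a polyhedron appears in the inverse conductivity problem (cf. Friedman and Isakov [9]). Step 1 connects these tools: a boundary direction of a stable cone cannot detect any inclusion.

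## 3. Control of variational inequalities with a gradient term.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $k$ be a lower semicontinuous proper convex function on $\mathbb R$, and let $\beta=\partial k$. We consider two situations.

**(I)** $V=H_0^1(\Omega)$, $0\in\operatorname{Dom}\beta$, and $\operatorname{Dom}\beta\ne\{0\}$.

**(II)** $\beta(s)=cs$ with $c\ge0$. The space $V$ is a closed subspace of $H^1(\Omega)$ containing $H^1_0(\Omega)$, its Lipschitz elements are dense in it, and $\int|\nabla y|^2+cy^2$ is coercive on it.

### 3.1. Setting and preliminary results.

In both cases $E(y)=\int_\Omega J(\nabla y)+k(y)$ is strongly convex on $V$. The variational inequality $\partial E(y)\ni u$ therefore has a Lipschitz solution map $S:V'\to V$. Given a convex state cost $g$ of class $C^1$ on $V$, put $f=g\circ S$ and consider

$$\text{(P)}\qquad\text{minimize }f(u)+h(u)\text{ over }u\in L^2(\Omega),$$

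where $h$ is proper and convex. A control $u\in\operatorname{dom}h$ is *stationary* if all lower directional derivatives of $f+h$ at $u$ are nonnegative. We write $\|\cdot\|$ for the $L^2$ norm, and call $h$ *quadratic* if $h=\frac\alpha2\|\cdot-u_d\|^2$ with $\alpha>0$ and $u_d\in L^2(\Omega)$.

**Proposition 3.1.** *The following statements are equivalent.*

(i) *$f$ is convex on $V'$.*

(ii) *For every $(y,u)\in\operatorname{graph}\partial E$ there is $p\in V$ such that*
$$\langle u'-u,p\rangle\le g(y')-g(y)\quad\text{for all }(y',u')\in\operatorname{graph}\partial E. \tag{3.1}$$

(iii) *For every proper convex $h$, all stationary controls solve* (P).

(iv) *For every quadratic $h$, all stationary controls at which $S$ is Gâteaux differentiable solve* (P).

(v) *For every quadratic $h$, problem* (P) *has only one solution.*

*Proof.* Inequality (3.1) says that $p$ is a subgradient of the continuous function $f$ at $u$. Hence (i) and (ii) are equivalent. Since $L^2(\Omega)$ embeds compactly in $V'$, the function $f$ is weakly sequentially continuous on $L^2(\Omega)$. Also $f\ge-C(1+\|\cdot\|)$, so (P) is solvable for quadratic $h$. The implications (i)⇒(iii)⇒(iv) and (i)⇒(v) are now clear. For the converses it suffices, by density, to prove convexity on $L^2(\Omega)$.

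Assume (iv). A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set [12]. At a point $u$ of differentiability of $S$, choose $u_d=u+f'(u)/\alpha$ and let $\alpha\downarrow0$. This shows that $f$ lies above its tangent at $u$. Thus $f$ agrees on a dense set with the supremum of its continuous affine minorants. Both functions are continuous, so they coincide.

Assume (v); here we follow Asplund's argument [3]. Put $\varphi=f+\frac\alpha2\|\cdot\|^2$. The unique maximizer $u(q)$ of $\langle q,\cdot\rangle-\varphi$ is a norm-to-weak continuous selection of $\partial\varphi^*$. Hence $\partial\varphi^*(q)=\{u(q)\}$. The function $\varphi^{**}$ is finite and continuous. For any $u$, choose $q\in\partial\varphi^{**}(u)$. Then $u=u(q)$, whence $\varphi(u)=\varphi^{**}(u)$. Finally let $\alpha\downarrow0$. □

When these statements hold, we say that *sufficiency holds for $g$*. Up to the sign of $p$, (3.1) is what the symmetry condition and weak pseudo-convexity provide in [14], through formula (3.8) there.

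In the necessity theorems we take

$$g(y)=\langle w,y\rangle+\tfrac\mu2\|y\|^2,\qquad w\in V',\quad\mu\ge0,\quad(w,\mu)\ne(0,0). \tag{3.2}$$

Up to constants, this covers all nonzero linear costs and all tracking costs $\frac12\|y-y_d\|^2$. Since $S$ is Lipschitz, any $p$ in (3.1) satisfies $\|p\|_V\le C\|w+\mu y\|_{V'}$.

A *triple* $(y,\sigma,v)$ consists of a Lipschitz function $y$ and bounded measurable selections $\sigma\in\partial J(\nabla y)$, $v\in\beta(y)$. Unspecified selections are those of least norm. If $y\in V$, the functional $z\mapsto\int\sigma\cdot\nabla z+vz$ belongs to $\partial E(y)$. For two triples with $y,y'\in V$ and $z=y'-y$, inequality (3.1) reads

$$\int_\Omega(\sigma'-\sigma)\cdot\nabla p+(v'-v)p\le\langle w+\mu y,z\rangle+\tfrac\mu2\|z\|^2. \tag{3.3}$$

The next lemma is a Weierstrass condition for this inequality.

**Lemma 3.1.** *Let $(y,\sigma,v)$ be a triple and let $p\in H^1(\Omega)$. Suppose that (3.3) holds for all triples agreeing with $(y,\sigma,v)$ off a compact subset of $\Omega$. Let $\nabla y=\xi\in\mathcal A$ on an open set $O$. Suppose also that, for a.e. $x\in O$, $y(x)$ is an interior point of $\operatorname{Dom}\beta$ at which $\beta$ is single-valued. Then $\nabla p\in C(\xi)$ a.e. in $O$.*

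*Proof.* Write $\langle w,z\rangle=\int W\cdot\nabla z$ on $H_0^1(\Omega)$, with $W\in L^2$. Let $x_0\in O$ be a Lebesgue point of $p$, $\nabla p$ and $W$ at which the hypothesis on $\beta$ holds.

Fix $(\eta,\sigma_0)\in\operatorname{graph}\partial J$ with $\eta\ne\xi$. Consider a pyramid with $\nu_0=\eta-\xi$ and $\nu_i=\theta d_i$ for $i\ge1$, where the $d_i$ are fixed and $\theta>0$ is small. Choose $\sigma_i\in\partial J(\xi+\nu_i)$ for $i\ge1$.

Use (3.3) with $z=r\zeta((\cdot-x_0)/r)$ and $\sigma'=\sigma_i$ on $x_0+rT_i$. On the support of $z$, the difference $v'-v$ tends to zero uniformly as $r\downarrow0$. The right side is $o(r^n)$ by (2.3). Dividing by $r^n$ and using (2.3) again, we obtain

$$\nabla p(x_0)\cdot\sum_i|T_i|\,[\sigma_i-\nabla J(\xi)-H(\xi)\nu_i]\le0.$$

For $i\ge1$ the bracket is $o(\theta)$, while $\theta|T_i|/|T_0|$ is independent of $\theta$ by (2.3). Divide by $|T_0|$ and let $\theta\downarrow0$. □

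Fix a pyramid whose slopes $\nu_i$ lie in $\mathcal A$. By Vitali's theorem, $\Omega$ is covered, up to a null set, by disjoint small simplices $x_l+r_lT\subset\Omega$. The first of them may be prescribed. We call $y=\sum_lr_l\zeta((\cdot-x_l)/r_l)$ a *packing*. It is Lipschitz and belongs to $H^1_0(\Omega)$.

### 3.2. The classification theorems.

**Theorem 3.1.** *In situation* (I), *suppose that sufficiency holds for one cost (3.2). Then $J$ is quadratic. If that cost is linear, then in addition $\beta$ is concave or convex.*

*Conversely, if $J$ is quadratic and $\beta$ is concave (respectively convex), then sufficiency holds for every nondecreasing (respectively nonincreasing) convex $g$ of class $C^1$.*

*Proof.* We use the following observation:

$$p\in H_0^1(\Omega),\quad d\ne0,\quad d\cdot\nabla p\ge0\ \text{a.e.}\quad\Longrightarrow\quad p=0. \tag{3.4}$$

*Step 1: $D=\mathbb R^n$.* Changing $y$ into $-y$ if necessary, assume $[0,s_0]\subset\operatorname{Dom}\beta$ with $s_0>0$. Let $y$ be a packing of height less than $s_0$, and let $p$ satisfy (3.3).

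If $D\neq\mathbb R^n$, then Lemma 3.1 and (2.1) place $\nabla p$ in a half-space $\{d\cdot e\ge0\}$. Thus $p=0$. Small variations in (3.3) now give $w+\mu y=0$ in the interior of each simplex $x_l+r_lT$. The position and size of the first simplex can be varied. Varying its size gives $\mu=0$, and varying its position then gives $w=0$. This contradicts (3.2).

*Step 2: $J$ is quadratic.* Let $\bar y$ be an affine function mapping $\overline\Omega$ into the interior of $\operatorname{Dom}\beta$. Take $\chi_l\in C_c^\infty(\Omega)$ with $0\le\chi_l\le1$, eventually equal to one on each compact subset of $\Omega$. By Step 1, each $\chi_l\bar y$ defines a triple.

The corresponding functions $p_l$ are bounded in $H_0^1(\Omega)$. Any weak cluster point $p$ satisfies (3.3) at $\bar y$ for all compactly supported modifications. In particular, $p\ne0$ if $w+\mu\bar y\ne0$.

Choose $\bar y$ with this property and with $\nabla\bar y=\xi\in\mathcal A\setminus\{0\}$. Since $\beta$ is multivalued at only countably many points, Lemma 3.1 gives $\nabla p\in C(\xi)$ a.e. in $\Omega$. By (3.4), $C(\xi)=\mathbb R^n$, and (2.1) applies.

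*Step 3: the graph $\beta$.* Let $\mu=0$, and let $H$ be the constant Hessian of $J$. Repeat the construction with $\bar y\equiv s$, where $s$ is an interior point of differentiability of $\beta$. We obtain a function $p_s\ne0$. Small variations of both signs in (3.3) show that

$$-\operatorname{div}(H\nabla p_s)+\beta'(s)p_s=w,\qquad p_s\in H_0^1(\Omega). \tag{3.5}$$

Hence (3.3) becomes $\int[v'-\beta(s)-\beta'(s)z]\,p_s\le0$.

Given $(s_*,v_*)\in\operatorname{graph}\beta$, take $z=(s_*-s)\chi$ with a cutoff $\chi$ equal to one on a small ball, and take $v'=v_*$ on that ball. Let $\chi$ decrease to the characteristic function of the ball. Since the ball is arbitrary,

$$[v_*-\beta(s)-\beta'(s)(s_*-s)]\,p_s\le0\quad\text{a.e.}$$

So every tangent lies on one side of the graph.

Suppose that $\beta$ is neither concave nor convex. By (G1), the tangent at some $s_1$ is not below the graph, and the tangent at some $s_2$ is not above it. Then $p_{s_1}\ge0\ge p_{s_2}$. The two tangents are parallel by (G2), so $p_{s_1}=p_{s_2}$ by (3.5). Thus $p_{s_1}=0$, a contradiction.

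*Step 4: the converse.* This part is classical (cf. [12, 5]). Let $\beta$ be concave. Replacing $k$ by its Moreau envelopes gives energies increasing to $E$, whose minimizers converge weakly. By (G3) we may therefore assume that $\beta$ is a concave Lipschitz function. A convex combination of two states is then a supersolution for the same combination of the controls. By the weak maximum principle $S$ is pointwise convex, so $f$ is convex. The other case follows by changing signs. □

Observation (3.4) fails for other boundary conditions. The next theorem replaces it by the local analysis of Section 2.

**Theorem 3.2.** *In situation* (II), *let $n\ge2$ and suppose that sufficiency holds for one cost (3.2). If $\mu=0$, suppose also that $f$ is not affine. Then $J$ is of ridge type.*

*Proof.* Call a Lipschitz function $y\in H_0^1(\Omega)$ *simple* if:

- up to a null set, $\Omega$ is a disjoint union of open pieces on which $y$ is affine;
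- the gradient takes finitely many values, each a point of $\mathcal A$ or an edge point;
- the pieces carrying edge points are finitely many simplices, with disjoint closures contained in $\Omega$.

Packings are simple. For a simple $y$, put $V_y=\{z\in V:N\cdot\nabla z=0\text{ on each edge piece}\}$. Define $p_y\in V_y$ by

$$a_y(p_y,z):=\int_\Omega H(\nabla y)\nabla p_y\cdot\nabla z+c\,p_yz=\langle w+\mu y,z\rangle\qquad(z\in V_y). \tag{3.6}$$

*Step 1: $\nabla p_y\in C(\xi)$ a.e. on pieces with gradient $\xi\in\mathcal A$.*

First, Lipschitz functions are dense in $V_y$. Take cutoffs $\chi_i\in C_c^\infty(\Omega)$ with disjoint supports, each equal to one near the closure of one edge piece. For $z\in V_y$, the term $(1-\sum\chi_i)z$ is approximated using the density assumed in (II). To approximate $\chi_iz$, dilate it slightly about an interior point of its piece and then mollify. This preserves the constraint.

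Now use the triple with $\sigma=a+N$ on the edge pieces, and let $p$ satisfy (3.3). Keep $y$ fixed and replace $\sigma$ by $\sigma+\rho N$, with $\rho$ measurable and $|\rho|\le1$. This shows that $p\in V_y$.

Choose $z_0\in C_c^\infty(\Omega)$ with $N\cdot\nabla z_0=-1$ on the edge pieces. For Lipschitz $z\in V_y$ and $\varepsilon>0$, take $y'=y+t(z+\varepsilon z_0)$. By (1.1) and Definition 1.1,

$$\sigma'-\sigma=-N+tH(\nabla y)\nabla(z+\varepsilon z_0)+o(t)\quad\text{in }L^\infty.$$

The term $-N$ does not contribute to (3.3). Divide by $t$, let $t\downarrow0$ and then $\varepsilon\downarrow0$, and do the same with $-z$. By density $p$ solves (3.6). Thus $p=p_y$, and Lemma 3.1 applies.

*Step 2: a stable family.*

For $\xi\in\mathcal A$, let $K(\xi)$ be the closed convex cone generated by the vectors $\nabla p_y(x_0)$. Here $y$ runs over all simple functions, and $x_0$ over the $L^2$-Lebesgue points of $\nabla p_y$ in pieces with gradient $\xi$. By Step 1, $K(\xi)\subset C(\xi)$. By linearity of (2.4), it suffices to check stability for a generator $e=\nabla p_y(x_0)$.

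Let $\zeta$ be an inclusion at $\xi$. For small $r$, the function $y_r=y+r\zeta((\cdot-x_0)/r)$ is simple, and $V_{y_r}\subset V_y$. Put $q_r=p_{y_r}-p_y$. Then, for $z\in V_{y_r}$,

$$a_{y_r}(q_r,z)=-\int_\Omega[H(\nabla y_r)-H(\nabla y)]\nabla p_y\cdot\nabla z+\mu\int_\Omega(y_r-y)z. \tag{3.7}$$

The right side is at most $Cr^{n/2}\|z\|_V$ in modulus.

Let $\chi_r$ be a rescaled cutoff equal to one on $x_0+rT$ and supported in a ball of radius $Cr$. Put $z_r=\chi_r(p_y-m_r)$, where $m_r$ is the mean of $p_y$ on that ball. Poincaré's inequality gives $\|z_r\|_V\le Cr^{n/2}$. Moreover $q_r+z_r\in V_{y_r}$, because $p_y-z_r$ is constant on $x_0+rT$. Testing (3.7) with $q_r+z_r$ yields

$$\|q_r\|_V\le Cr^{n/2}.$$

Along a subsequence, $\nabla p_{y_r}(x_0+r\,\cdot)$ therefore converges weakly in $L^2_{\rm loc}(\mathbb R^n)$ to a field $P\in e+\mathcal G$, with $N\cdot P=0$ on $T_0$.

In (3.7), take $z=r\psi((\cdot-x_0)/r)$, where $\psi$ has compact support and $\nabla\psi\in\mathcal G_0$. The terms containing $c$ and $\mu$ are $O(r^{n+1})$. After division by $r^n$ we obtain the integral identity in (2.4) for $G=\nabla\psi$.

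Such fields are dense in $\mathcal G_0$. Indeed, given $\nabla\psi\in\mathcal G_0$, choose $\psi_l\in C_c^\infty$ and constants $c_l$ with $\nabla\psi_l\to\nabla\psi$ in $L^2$ and $\psi_l-c_l\to\psi$ in $L^2_{\rm loc}$. Then use $\psi_l+\chi(\psi-\psi_l+c_l)$, with a cutoff $\chi$ equal to one on $T$.

So $P$ solves (2.4). Membership almost everywhere in a closed convex cone passes to weak limits, and the family is stable.

*Step 3: conclusion.*

A quadratic integrand is of ridge type, so assume $L\ne\mathbb R^n$. By Theorem 2.1 it remains to exclude the case where $K(\xi)\subset L$ for every $\xi$. In that case, for each packing $y$ we have $\nabla p_y\in L$ a.e., and (3.6) becomes

$$\int_\Omega\Lambda\nabla p_y\cdot\nabla z+c\,p_yz=\langle w+\mu y,z\rangle\qquad(z\in V). \tag{3.8}$$

Suppose $\mu>0$, and take $0\ne d\in L^\perp$. Since $d\cdot\nabla p_y=0$ and (3.8) has constant coefficients, $d\cdot\nabla(w+\mu y)=0$ in the sense of distributions. By (3.4) any two packings coincide, which is absurd.

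Suppose $\mu=0$, and fix a packing $y$. By (1.2) and (3.8), there are constants $c_1,c_2$ such that

$$E(y'+tp_y)=E(y')+t(\langle w,y'\rangle+c_1)+c_2t^2\qquad(y'\in\operatorname{dom}E,\ t\in\mathbb R).$$

For $u'\in\partial E(y')$ this gives $\langle u',p_y\rangle=f(u')+c_1$. So $f$ is affine, contrary to the hypothesis. □

The restriction on $f$ cannot be dropped. If $V=H^1(\Omega)$ and $c=1$, then $\int S(u)=\int u$ for every $J$.

We now show that every ridge type integrand does occur. Write $x=(x_1,x')$ and let $\Omega=\,]0,1[\,\times\,\omega$, with $\omega$ a bounded Lipschitz domain. Let $V_0$ be $H^1(\omega)$ or $H_0^1(\omega)$, and put

$$V=\{y\in H^1(\Omega)\cap L^2(0,1;V_0):y(0,\cdot)=0\},\qquad(Ry)(x)=\int_{x_1}^1y(t,x')\,dt.$$

In the next theorem finiteness near the origin is not needed. It was not used in Proposition 3.1 either.

**Theorem 3.3.** *Let $\Phi$ be lower semicontinuous and strongly convex, with $\Phi(0)<\infty$ and $\partial\Phi$ concave. On the space $V$ just defined, let*

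$$E(y)=\int_\Omega\Phi(\partial_1y)+\tfrac12|\nabla'y|^2+\tfrac c2y^2,\qquad c\ge0.$$

*Then the following statements hold.*

(i) *The map $u\mapsto RS(u)$ is pointwise convex on $V'$.*

(ii) *Let $g$ be convex and of class $C^1$ on $L^2(\Omega)$. If $\nabla g(y)$ is nonnegative and nondecreasing in $x_1$ at every state $y$, then sufficiency holds for $g$.*

(iii) *At every point, $S$ has directional derivatives in the weak topology of $V$.*

*Proof.* (i) By Moreau approximation and (G3), as in Theorem 3.1, we may assume that $\Phi'$ is a concave function whose slopes lie in an interval $[\kappa_0,\kappa_1]\subset\,]0,\infty[$. By continuity we may take the controls in $L^2(\Omega)$.

On $L^2(\Omega)$, let $X=-\partial_1^2$, with the conditions $\partial_1Y=0$ at $x_1=0$ and $Y=0$ at $x_1=1$. Let $B=-\Delta'+c$ be defined by its form on $V_0$. Both operators are self-adjoint and nonnegative, they act in different variables, and $X^{-1}$ is bounded.

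If $y=S(u)$ and $Y=Ry$, then $XY=\partial_1y$. Test the state equation with $\int_0^{x_1}\psi\,dt$, where $\psi\in L^2(0,1;V_0)$. This shows that $Y\in\operatorname{Dom}B$ and

$$\Phi'(XY)+BY=Ru. \tag{3.9}$$

Let $Y_t$ correspond to $(1-t)u_0+tu_1$, and put $Z=(1-t)Y_0+tY_1-Y_t$. Concavity of $\Phi'$ gives

$$F:=aXZ+BZ\ge0,$$

where $a$ is a measurable function with $\kappa_0\le a\le\kappa_1$. We must prove that $Z\ge0$.

For $\varepsilon>0$, the operator $Q=(I+\varepsilon B)^{-1}$ is a self-adjoint contraction. It preserves positivity and commutes with $X^{-1}$. For $0\le\theta\le1$, put

$$M_\theta=aX+\varepsilon^{-1}(I-\theta Q).$$

Then $M_\theta X^{-1}=a+\varepsilon^{-1}(I-\theta Q)X^{-1}$ is bounded, self-adjoint and at least $\kappa_0I$. Hence $M_\theta$ is invertible, and

$$\|M_\theta^{-1}\|\le C_0:=\|X^{-1}\|/\kappa_0.$$

The operator $M_0^{-1}$ preserves positivity: divide the equation by $a$ and test with the negative part of the solution. If $M_\theta^{-1}$ preserves positivity and $0<\delta<\varepsilon/C_0$, so does

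$$M_{\theta+\delta}^{-1}=\sum_{l\ge0}(\delta\varepsilon^{-1}M_\theta^{-1}Q)^lM_\theta^{-1}.$$

After finitely many steps we reach $\theta=1$. With $B_\varepsilon=\varepsilon^{-1}(I-Q)$, we have

$$Z=M_1^{-1}F+M_1^{-1}(B_\varepsilon Z-BZ).$$

The first term is nonnegative. The second tends to zero with $\varepsilon$, since $Z\in\operatorname{Dom}B$. Thus $Z\ge0$.

(ii) Let $y_t=S((1-t)u_0+tu_1)$ and $\bar y=(1-t)y_0+ty_1$. On almost every line parallel to the axis, the superlevel sets of $\nabla g(y_t)\ge0$ are intervals ending at $1$. By (i), the integral of $\bar y-y_t$ over each of them is nonnegative. Hence $\int\nabla g(y_t)(\bar y-y_t)\ge0$, and

$$g(y_t)\le g(\bar y)\le(1-t)g(y_0)+tg(y_1).$$

So $f$ is convex.

(iii) The difference quotients of $S$ are bounded in $V$. By (i), their images under the injective operator $R$ are monotone in the step length. They therefore have only one weak cluster point. □

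**Corollary 3.1.** *Let $n\ge2$, and suppose that $J$ is not quadratic. The following statements are equivalent.*

(i) *There are $\Omega,V,c$ as in* (II) *and a cost (3.2) for which sufficiency holds and $f$ is not affine.*

(ii) *$J$ is of ridge type.*

*Proof.* Theorem 3.2 gives one implication. Conversely, in the coordinates $x=\sum x_ib_i$, the energy associated with (2.2) is that of Theorem 3.3, up to a positive factor and a continuous affine functional. These only rescale and translate the variable $u\in V'$.

Take for $\omega$ the unit cube, and let $V_0=H^1(\omega)$, $c=0$ and $g(y)=\int y$. Sufficiency holds by Theorem 3.3. For the functional $u_t:z\mapsto t\int\partial_1z$, the state is $x_1(\partial\Phi)^{-1}(t)$. Thus $f(u_t)=\frac12(\partial\Phi)^{-1}(t)$. This is not affine in $t$, since $\Phi$ is finite near $0$ and is not quadratic. □

**Remark 3.1.** Equation (3.9) is a Bellman equation, because $\Phi'$ is an infimum of increasing affine functions. The exceptional state equations are thus derivatives of Bellman equations. Integrating in one variable to recover a comparison principle is familiar from Steiner symmetrization (cf. Brock et al. [4]). A finite-dimensional analogue is the theory of hidden Minkowski matrices (cf. Mangasarian [11], Morris and Lawrence [13]).

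### 3.3. Applications to gradient constraints and viscoplastic flow.

**Example 3.1.** On the cylinder of Theorem 3.3, let $\mathcal K=\{y\in V:\partial_1y\ge0\}$ and consider

$$y\in\mathcal K,\qquad\int_\Omega\nabla y\cdot\nabla(z-y)\ge\int_\Omega u(z-y)\quad(z\in\mathcal K).$$

Here $\Phi(t)=t^2/2$ for $t\ge0$ and $\Phi(t)=+\infty$ otherwise. All states are nonnegative and nondecreasing in $x_1$.

Let $y_d\in L^2(\Omega)$ be nonpositive and nonincreasing in $x_1$. By Theorem 3.3, every stationary control for $\frac12\|y-y_d\|^2+h(u)$ is globally optimal. This holds for every convex $h$, so convex control constraints are allowed. No smallness or strict complementarity is required. The same is true for the state cost $\int wy$, with $w\in L^2(\Omega)$ nonnegative and nondecreasing in $x_1$.

**Example 3.2.** An even integrand of ridge type is quadratic, since an odd concave graph is linear. The following integrands are therefore not of ridge type:

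- $\frac12|\xi|^2+|\xi|$, from Bingham flow in a pipe;
- $\frac12|\xi|^2$ restricted to $|\xi|\le1$, from elastoplastic torsion;
- $\frac12|\xi|^2+|\xi|^q$, with $q>1$ and $q\ne2$.

Nor is $\frac12|\xi|^2$ restricted to $\{\xi_1\ge-1,\ \xi_2\ge-1\}$, since the domain of a ridge type integrand is a half-space or $\mathbb R^n$.

Take any of these, in situation (I), or in situation (II) with $n\ge2$. By Proposition 3.1 and Theorems 3.1 and 3.2, for *every* target $y_d\in L^2(\Omega)$ there are $\alpha>0$ and $u_d$ such that

$$\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2$$

has at least two global minimizers. For every target there are also $\alpha$ and $u_d$ for which some control is stationary, is a point of Gâteaux differentiability of $S$, and is not optimal. In [7], the target $y_d$ has to be chosen together with $u_d$.

**Remark 3.2.** Corollary 3.1 classifies integrands. It does not list all the domains, boundary conditions and costs which work for a given ridge type integrand. We have not treated integrands depending on $x$ or jointly on $(y,\nabla y)$, systems, or nonlinear $\beta$ under boundary conditions other than Dirichlet's.
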